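# Narrow Graph Sampling: The Layer Width Needed to Break the Curse of the Horizon under Bounded Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph planners avoid the exponential horizon dependence of tree search by evaluating many decisions against shared layers of sampled states. With $K$ actions, horizon $T$, accuracy $\epsilon$, and transition densities at most $d$ times the state proposals, Graph Sparse Sampling is guaranteed to succeed at layer width $\widetilde O(d^2T^4/\epsilon^2)$. We ask how narrow the layers can be if the planner may also draw unshared successors from a simulator. Throughout, rewards are bounded, proposals are given, and planners query only states they have drawn.

We show that width $O(dK\log^2(dK))$, independent of $T$ and $\epsilon$, suffices for polynomial query cost. Conversely, for $d\ge5$ and $T\ge8\log_2d$, every planner of average width $\bar C$ has cost exponential in $\min\{T,d/\bar C\}$. For layers of $C$ i.i.d. proposal draws, we prove that the minimax cost is
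$$\epsilon^{-(2+o(1))\,(1+\log K/\log(C/d))},$$
provided that $T\ge\ln(1/\epsilon)$, that $T,K,C\le\epsilon^{-o(1)}$, and that $C/d$ outgrows every power of $\log(1/\epsilon)$.

## 1 Introduction

Online planning in continuous Markov Decision Processes (MDPs) relies on sampling, because successor states cannot be listed. Sparse Sampling [1] draws separate successors for each state-action pair. Its cost is independent of the state space but exponential in the horizon.

Lev-Yehudi and Indelman [2] remove this dependence with Graph Sparse Sampling (GSS), which evaluates all decisions at one depth against a common successor layer. If the transition-to-proposal ratios are at most $d$, their Corollary 4.3 gives an $\epsilon$-optimal root action at width $\widetilde O(d^2T^4/\epsilon^2)$, using $\widetilde O(Kd^4T^9/\epsilon^4)$ backup operations. One planner therefore shares nothing, while the other shares enough states to resolve every Bellman expectation to full accuracy.

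We study the widths in between. A shared layer turns out not to need full accuracy. It only has to shrink the error of a lookahead tree, and a layer of width $C$ shrinks that error by about $\sqrt{d/C}$ per step, much like a discount factor. We prove that this factor determines the exponent of the query cost, in the regime stated in the abstract.

### 1.1 Main Contributions

**Algorithmic contribution.** We introduce Narrow Graph Sampling (NGS). For finite actions and given proposals with bounded overlap, it has polynomial cost at a width independent of $T$ and $\epsilon$. For fixed $d$ and $K$, it stores only $O(\log(T/\epsilon))$ states at a time.

**Lower bound for arbitrary layers.** For $d\ge5$ and $T\ge8\log_2d$, a planner making $N<K^{\lfloor T/4\rfloor}/6$ queries needs average width $\Omega(d/\log N)$, however it selects its shared states among those it draws. For fixed $K$, this locates the width needed for polynomial cost at $d$, up to logarithmic factors.

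**Matching lower bound for i.i.d. layers.** When layers are i.i.d. proposal draws, we show that NGS has the optimal accuracy exponent, including its leading constant, in the regime of Corollary 4.2.

### 1.2 Related Work

**Graph-based planning.** Shared samples underlie the random Bellman operator [3], the stochastic mesh [4], the weighted mesh for MDPs [5], and GSS [2]. Their guarantees require the mesh to grow with the accuracy. For example, the error bound of [5] is of order $T^2/\sqrt C$. We know of no earlier trade-off between shared width and query cost under density-ratio overlap.

**Multilevel estimation and coarse tables.** We take telescoping estimates of Bellman equations from Beck et al. [6]. Control variates appear in the stochastic mesh [4], and iterating them to obtain geometric convergence is a known idea [7].

The closest work to our upper bound is by Belomestny [8]. For discounted MDPs on a cube with transitions uniformly continuous in total variation, he uses a coarse table to make a recursion contract, and obtains cost $\epsilon^{-2-o(1)}$. His table has order $\log^{n_s}(1/\epsilon)$ points in dimension $n_s$. He also stores tables only every few steps in [9]. NGS uses both ideas. Its contraction comes from importance sampling, so it needs no metric or continuity.

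**Lower bounds.** Hiding a reward behind a secret action sequence is standard [1]. Our instances must also withstand exact density evaluations, which can expose the secret. The analysis of Theorem 3 adapts direct-sum and data-processing arguments from information complexity [10, 11].

## 2 Background

**Markov Decision Process (MDP):** We consider horizon $T$, root state $s_0$, actions $\mathcal A=\{1,\dots,K\}$ with $K\ge2$, transition densities $p_t(s'\mid s,a)$, and rewards $|r_t(s,a,s')|\le1$. A discount can be absorbed into the rewards. For bounded measurable $U$, write
$$Q_t[U](s,a)=\mathbb E_{s'\sim p_t(\cdot\mid s,a)}[r_t(s,a,s')+U(s')],\qquad \mathcal T_tU=\max_aQ_t[U](\cdot,a).$$
Then $V_T^*=0$, $Q_t^*=Q_t[V^*_{t+1}]$ and $V_t^*=\mathcal T_tV^*_{t+1}$. Fix $\epsilon\in(0,1/2]$. A root action $a$ is $\epsilon$-optimal if $Q_0^*(s_0,a)\ge V_0^*(s_0)-\epsilon$.

**Importance Sampling (IS):** A state proposal $q_t$ is a density for the states at depth $t+1$. The importance ratio is $\rho_t(s,a,s')=p_t(s'\mid s,a)/q_t(s')$. We use the overlap condition of [2, Corollary 4.3].

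**Assumption 1 (Bounded overlap).** The proposals are given, and $\rho_t\le d$ for all $t$, for a known integer $d\ge2$.

## 3 Narrow Graph Sampling (NGS)

### 3.1 Shared Layers as Error Correction

Suppose that $V^*_{t+1}$ is known at $C$ draws $s^1,\dots,s^C$ from $q_t$, and that $U$ approximates $V^*_{t+1}$ everywhere. Then
$$Q_t[U](s,a)+\frac1C\sum_{j=1}^C\rho_t(s,a,s^j)\big(V^*_{t+1}(s^j)-U(s^j)\big)$$
is unbiased for $Q_t^*(s,a)$. Its standard deviation is at most $\sqrt{d/C}\,\|V^*_{t+1}-U\|_\infty$. The first term needs only unshared simulator draws, and $U$ can be computed by the same rule one step later. Accuracy then improves geometrically with lookahead, at fixed width.

NGS implements this recursion with stored estimates in place of $V^*_{t+1}(s^j)$.

### 3.2 The Backward Pass

NGS has two integer parameters: a layer spacing $b\ge1$ and a level drop $k\ge1$. With $c_0$ a large absolute constant, set
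$$\nu=\log_2(dK),\qquad L=\lceil\log_2(12T^2/\epsilon)\rceil,\qquad C=d\lceil c_0\nu4^k\rceil,$$
$$\lambda=c_0\nu b^2k^2,\qquad m_j=\lceil\lambda4^{j(1+1/k)}\rceil .$$
Shared layers are placed at the depths $\mathcal D=\{b,2b,\dots\}\cap[1,T-1]$. Every call below uses fresh randomness.

**Algorithm 1: Narrow Graph Sampling**

Procedure $\mathrm{Value}(t,s,n)$:

1. If $t=T$ or $n=0$, return $0$.
2. Set $n'=\max\{n-k,0\}$ if $t+1\in\mathcal D$, and $n'=n$ otherwise.
3. For each action $a$, let $\hat Q(a)$ be the sum of the following terms, where $s'\sim p_t(\cdot\mid s,a)$ is redrawn for every copy.
   - The average of $m_n$ copies of $r_t(s,a,s')$.
   - For each $l=1,\dots,n'$, the average of $m_{n-l}$ copies of $\mathrm{Value}(t+1,s',l)-\mathrm{Value}(t+1,s',l-1)$.
   - If $t+1\in\mathcal D$, the correction
   $$\frac dC\sum_{j:B_j=1}\big(v_{t+1}^j-\mathrm{Value}(t+1,s^j_{t+1},n')\big),$$
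   where the $B_j$ are independent Bernoulli variables with means $\rho_t(s,a,s^j_{t+1})/d$.
4. Return $\max_a\hat Q(a)$, clipped to $[-(T-t),T-t]$.

Main routine:

1. For $t\in\mathcal D$ in decreasing order, draw $s_t^1,\dots,s_t^C$ i.i.d. from $q_{t-1}$ and store $v_t^j=\mathrm{Value}(t,s_t^j,L)$.
2. Call $\mathrm{Value}(0,s_0,L)$ and return an action maximizing its $\hat Q$.

## 4 Theoretical Analysis

### 4.1 Settings and Assumptions

**Definition 1 (Planners and width).** A planner starts with $s_0$ and adaptively makes three kinds of queries:

1. Draw $s'\sim q_t$.
2. Draw $s'\sim p_t(\cdot\mid s,a)$ and receive $r_t(s,a,s')$.
3. Evaluate $\rho_t(s,a,s')$ and $r_t(s,a,s')$.

State arguments must be $s_0$ or states already drawn, at the appropriate depths. A state is *shared* if it ever serves as $s'$ in a query of the third kind. If $C_t$ states are shared at depth $t$, the *width* is $\max_tC_t$ and the *average width* is $T^{-1}\sum_tC_t$. Bounds on widths and query counts must hold almost surely. Computation and memory are unrestricted.

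**Definition 2 (Correctness and i.i.d. layers).** A planner is *$\epsilon$-correct* if, under Assumption 1, it always returns an $\epsilon$-optimal root action with probability at least $2/3$. It has *i.i.d. layers of width $C$* if at each depth it may share only $C$ proposal draws, designated before they are drawn.

Sparse Sampling has width zero. NGS has i.i.d. layers, as does GSS with given proposals.

### 4.2 Upper and Lower Bounds

Below, $c$ is a sufficiently large absolute constant.

**Theorem 1 (Planning with narrow layers).** *Let Assumption 1 hold, fix $b,k\ge1$, and put $H=b\lceil L/k\rceil$. Algorithm 1, cut off after*
$$N=c\,C^2\,T^5\epsilon^{-2}\,\big(cK\nu b^2k^3\big)^H$$
*queries, is $\epsilon$-correct. It has i.i.d. layers of width $C=O(4^kd\log(dK))$ and average width at most $C/b$. It stores $O(C\lceil L/k\rceil+H)$ states at a time.*

The proof is in Appendix A.1. The next bound allows any adaptive choice of shared states and any allocation of them across depths.

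**Theorem 2 (Lower bound for arbitrary layers).** *Let $d\ge5$ and $T\ge8\log_2d$. Suppose that positive integers $h,M$ satisfy*
$$h\le T/4,\qquad M\ge800\,h\bar C/d,\qquad M^h\le T/(32\epsilon).$$
*Then every $\epsilon$-correct planner of average width at most $\bar C$ needs $N\ge(KM)^h/6$ queries.*

The proof is in Appendix A.3. In that instance the signal decays by a factor $1/M$ per step. Matching NGS requires a signal that decays only by about $1/\sqrt M$ and still escapes the shared layers. We obtain one from a Gaussian direction orthogonal to all the shared states that transitions can reach.

**Theorem 3 (Lower bound for i.i.d. layers).** *Let $C\ge d\ge2$. Suppose that positive integers $h,M$, with $\ell^2=2h\ln(KM)$, satisfy*
$$h\le T/2,\qquad M\ge c\,\ell^2hC/d,\qquad(c\,\ell^2M)^{h/2}\le T/\epsilon .$$
*Then every $\epsilon$-correct planner with i.i.d. layers of width $C$ needs*
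$$N\ge\frac1{50}K^{h-1}\Big(\frac M{8\ell^2}\Big)^h$$
*queries.*

The proof is in Appendix A.4.

### 4.3 Implications

**Corollary 4.1 (Width needed for polynomial cost).** *Under Assumption 1:*

1. *There is an $\epsilon$-correct planner of width $O(dK\log^2(dK))$ whose cost is polynomial in $d,K,T,1/\epsilon$ jointly.*
2. *For fixed $d$, $K$ and $\eta>0$, a constant width suffices for $O(T(T^2/\epsilon)^{2+\eta})$ queries and $O(\log(T/\epsilon))$ stored states. For fixed $d,K$, any fixed positive average width suffices for cost polynomial in $T$ and $1/\epsilon$.*
3. *If $d\ge5$ and $T\ge8\log_2d$, every $\epsilon$-correct planner of average width at most $\bar C$ needs*
$$N\ge\tfrac16K^{\lfloor\min\{T/4,\ d/(800\bar C)\}\rfloor}.$$
*In particular, $N<K^{\lfloor T/4\rfloor}/6$ forces $\bar C\ge d/(800\log_K(6KN))$.*

**Corollary 4.2 (Exact accuracy exponent).** *Let $\epsilon\to0$ and $\Lambda=\ln(1/\epsilon)$. Let the other parameters vary so that*
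$$d\ge5,\qquad T\ge\Lambda,\qquad\ln(TKC)=o(\Lambda),\qquad\ln(C/d)/\ln\Lambda\to\infty.$$
*The least query budget $N^*$ of an $\epsilon$-correct planner with i.i.d. layers of width $C$ satisfies*
$$\ln N^*=(2+o(1))\Big(1+\frac{\ln K}{\ln(C/d)}\Big)\ln\frac1\epsilon .$$
*Arbitrary $\epsilon$-correct planners of average width at most $C$ need at least $(N^*)^{1/2-o(1)}$ queries.*

Both proofs are in Appendix A.5. In this regime, width $dK$ has exponent $4$, width $dK^2$ has exponent $3$, and the Monte Carlo exponent $2$ is reached exactly when $\ln K=o(\ln(C/d))$.

**Remark 1 (Comparison with GSS).** Fix $d$, $K$ and a small $\eta>0$, and count all three kinds of queries.

| Guarantee | Width | Queries |
|---|---|---|
| GSS [2, Corollary 4.3] | $\widetilde O(T^4/\epsilon^2)$ | $\widetilde O(T^9/\epsilon^4)$ |
| NGS | $O(1)$ | $O(T^{5+2\eta}/\epsilon^{2+\eta})$ |

## 5 Conclusion

Under bounded overlap and with finitely many actions, the width needed to avoid exponential horizon dependence need not grow with the horizon or the accuracy. For a fixed action set it is of order $d$, up to logarithmic factors. Additional width shortens the lookahead, and Corollary 4.2 gives the resulting cost exponent exactly for i.i.d. layers.

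**Limitations.** We assume given proposals and exact ratios, so proposal fitting and low-rank simulators are not covered. The lower bounds apply to the planners of Definition 1, and they count shared states rather than memory. The exact exponent is proved only in the regime of Corollary 4.2. Our constants are large, NGS lacks the dense batched structure of GSS, and we make no empirical claims.

**Future work.** Two questions remain open: whether adaptive selection of shared states lowers the exponent at all, and what the exponent is when $C/d$ is constant.

## References

[1] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[2] I. Lev-Yehudi, V. Indelman. Graph Sparse Sampling: Breaking the curse of the horizon in continuous MDP planning. arXiv:2607.05359, 2026.

[3] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica* 65, 1997.

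[4] M. Broadie, P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. *J. Computational Finance* 7, 2004.

[5] D. Belomestny, J. Schoenmakers, V. Zorina. Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. *J. Complexity* 88, 2025.

[6] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

[7] E. Gobet, S. Maire. Sequential control variates for functionals of Markov processes. *SIAM J. Numer. Anal.* 43, 2005.

[8] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

[9] D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.

[10] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68, 2004.

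[11] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[12] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

## Appendix A: Proofs and Derivations

### A.1 Proof of Theorem 1

Write $\|X\|=(\mathbb E|X|^\nu)^{1/\nu}$. Note that $\nu\ge2$ and $d^{1/\nu},K^{1/\nu}\le2$.

**A moment inequality.** For independent centered $X_i$, Rosenthal's inequality in the form of [12, Theorem 4.1] gives, with an absolute constant $c_R$,
$$\Big\|\sum X_i\Big\|\le c_R\Big[\sqrt\nu\Big(\sum\mathbb EX_i^2\Big)^{1/2}+\nu\Big(\sum\mathbb E|X_i|^\nu\Big)^{1/\nu}\Big].$$
Let $(B_i,Z_i)$ be finitely many i.i.d. pairs with $B_i\in\{0,1\}$ and $m=\mathbb E\sum B_i\ge\nu$. Put $z=\mathbb E[|Z_1|^\nu\mid B_1=1]^{1/\nu}$. For the centered variables $B_iZ_i-\mathbb EB_iZ_i$, the two sums above are at most $mz^2$ and $2^\nu mz^\nu$. Also $\nu m^{1/\nu}\le\nu^{1/\nu}\sqrt{\nu m}\le2\sqrt{\nu m}$. Hence, for an absolute $c_1\ge1$,
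$$\Big\|\frac1m\sum B_iZ_i-\mathbb E[Z_1\mid B_1=1]\Big\|\le c_1\sqrt{\nu/m}\;z.\tag{1}$$
Taking $B_i=1$ covers ordinary averages.

**Conditional means.** Let $\mathcal F_t$ be generated by the shared states and stored values at depths at least $t$. For a fixed state $s$, let $\hat V_t^n(s)$ be the output of $\mathrm{Value}(t,s,n)$, and let $\hat Q_t^n(s,a)$ be its action estimates. These depend only on $\mathcal F_{t+1}$ and fresh randomness. Define
$$U_t^n(s)=\mathbb E[\hat V_t^n(s)\mid\mathcal F_{t+1}].$$

Fix $t<T$ and $1\le n\le L$, and condition on $\mathcal F_{t+2}$. Each average in step 3 then has i.i.d. terms. The same holds for the correction, viewed as a sum over all $j$, because the pairs $(s^j_{t+1},v^j_{t+1})$ are conditionally i.i.d. Moreover, $\mathbb P(B_j=1)=1/d$, and given $B_j=1$ the state $s^j_{t+1}$ has law $p_t(\cdot\mid s,a)$. The correction therefore has mean $\mathbb E_{p_t}[U^L_{t+1}-U^{n'}_{t+1}]$. The means telescope:
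$$\mathbb E[\hat Q_t^n(s,a)\mid\mathcal F_{t+2}]=Q_t[U^{\bar n}_{t+1}](s,a),\qquad\bar n=\begin{cases}L,&t+1\in\mathcal D,\\ n,&\text{otherwise.}\end{cases}$$
Define the one-step noise
$$\sigma_t^n=\sup_s\Big\|\max_a\big|\hat Q_t^n(s,a)-Q_t[U^{\bar n}_{t+1}](s,a)\big|\Big\|.$$
Since $|\mathcal T_tU^{\bar n}_{t+1}|\le T-t$, clipping does not increase the error. Together with Jensen's inequality, this gives
$$\|U_t^n(s)-\mathcal T_tU^{\bar n}_{t+1}(s)\|\le\|\hat V_t^n(s)-\mathcal T_tU^{\bar n}_{t+1}(s)\|\le\sigma_t^n.\tag{2}$$

**Propagation.** For bounded random functions $U,U'$, Jensen's inequality and Assumption 1 give
$$\sup_{s,a}|Q_t[U]-Q_t[U']|\le\Big(d\int|U-U'|^\nu q_t\Big)^{1/\nu}.\tag{3}$$
By Fubini's theorem, the right side has norm at most $2\sup_s\|U(s)-U'(s)\|$.

For $t<T$, let $t^+$ be the first element of $\mathcal D\cup\{T\}$ after $t$, so $t^+-t\le b$. Define
$$R_t=\mathcal T_t\cdots\mathcal T_{t^+-1}U^L_{t^+},\qquad R_T=0,\qquad e_t^n=\sup_s\|\hat V_t^n(s)-R_t(s)\|.$$
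The reference function $R_t$ does not depend on $n$. Starting from (2), replace $U_i^n$ by $\mathcal T_iU^{\bar n}_{i+1}$ for $i=t+1,\dots,t^+-1$ in turn. By (2), (3) and the sup-norm nonexpansiveness of Bellman operators, each replacement costs at most $2\sigma_i^n$. Thus
$$e_t^n\le2\sum_{i=t}^{t^+-1}\sigma_i^n\qquad(n\ge1).\tag{4}$$

**Induction.** We show, backward in $t$, that
$$e_t^n\le T2^{-n}\quad(0\le n\le L),\qquad\sigma_t^n\le T2^{-n}\Big(\frac1{4b}+\frac{\mathbf 1\{t+1\in\mathcal D\}}4\Big)\quad(1\le n\le L).\tag{5}$$
Clearly $e_T^n=0$ and $e_t^0\le T$. Assume (5) at later depths.

The successors at depth $t+1$ are independent of $\mathcal F_{t+2}$. Adding and subtracting $R_{t+1}$ therefore bounds the norm of a level-$l$ difference by $3T2^{-l}$. The reward term obeys this bound with $l=0$. Given $B_j=1$, a correction term has norm at most $T2^{-L}+T2^{-n'}\le2T2^{k-n}$.

Apply (1) conditionally on $\mathcal F_{t+2}$ and take norms. The maximum over actions costs a factor $K^{1/\nu}\le2$. We obtain
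$$\sigma_t^n\le2c_1T2^{-n}\Big(3\sqrt{\nu/\lambda}\sum_{j\ge0}2^{-j/k}+2^{k+1}\sqrt{\nu d/C}\;\mathbf 1\{t+1\in\mathcal D\}\Big).$$
The series is at most $2k$. Taking $c_0=(48c_1)^2$ gives the bound on $\sigma_t^n$. At most one index $i$ in (4) has $i+1\in\mathcal D$, so the bound on $e_t^n$ follows.

**Root accuracy.** At level $L$ we have $\bar n=L$ at every depth. Continuing the replacements from depth $0$ to depth $T$ yields
$$\Big\|\max_a|\hat Q_0^L(s_0,a)-Q_0^*(s_0,a)|\Big\|\le2\sum_{t<T}\sigma_t^L\le T^22^{-L}\le\epsilon/12.$$
By Markov's inequality, all root estimates are within $\epsilon/2$ with probability at least $5/6$.

**Cost.** The level drops by $k$ every $b$ steps, so nontrivial calls are nested at most $H$ deep. Put $\omega_n=4^{n(1+2/k)}$. Then
$$\sum_{j=0}^nm_j\omega_{n-j}\le2\lambda\omega_n\sum_{j\ge0}4^{-j/k}\le4\lambda k\,\omega_n.$$
Per action, a level-$n$ call makes at most $C+4\lambda k\omega_n$ queries itself. For each $l\le n'$ it makes $2m_{n-l}$ subcalls of level at most $l$. The correction makes $C/d\le m_k$ subcalls in expectation, which are trivial or have level $n-k$.

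The states of these subcalls and the variables $B_j$ are independent of $\mathcal F_{t+2}$. Suppose that level-$l$ subcalls have expected cost at most $A\omega_l$ at every fixed state, where $A\ge C$. Then the call has expected cost at most
$$K(C+4\lambda k\omega_n+12\lambda kA\omega_n)\le17K\lambda k\,A\,\omega_n.$$
There are at most $TC$ top-level calls, so the total expected cost is at most $TC^2(17K\lambda k)^H\omega_L$. Also $\omega_L\le(24T^2/\epsilon)^216^H$. Cutting off at six times this bound adds failure probability at most $1/6$.

Finally, a call reads only the next $\lceil L/k\rceil$ shared layers. Deeper layers can be discarded, and depth-first evaluation holds $O(H)$ further states. ∎

### A.2 Hiding State Descriptions

In both lower bounds, each state has a *type* that determines its ratios and rewards. We first show that types can be hidden from the planner.

At each depth, represent the type under the proposal as a measurable function of a uniform $y\in[0,1)$. Give each drawn state a fresh uniform index $i\in\{1,\dots,I\}$, and let the actual state be $(i,\,y+\xi_i\bmod1)$. For every fixed sequence $\xi$, this is an MDP with the same values and overlap, and with uniform proposals.

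Now let the $\xi_i$ be i.i.d. uniform. Unless an index repeats, which has probability at most $N^2/I$, the drawn states can be coupled with uniform labels independent of their types. Take $I$ large. It then suffices to rule out planners that see only uninformative labels, ratios and rewards, and succeed with probability at least $0.66$.

### A.3 Proof of Theorem 2

Put
$$n=\lfloor(d-2)/3\rfloor\ge d/7,\qquad\tau=\lfloor T/4\rfloor\ge\max\{T/8,\log_2d\},\qquad J=\lfloor\tau/h\rfloor\ge T/(16h).$$

**Blocks.** Each nonroot depth has $d$ blocks of proposal mass $1/d$. Among them are $n$ *lanes*, $n$ pairs of *lock blocks* with signs $+$ and $-$, a *win* block and a *lose* block. Every transition will be uniform on a set of mass $1/d$, so Assumption 1 holds.

Win is absorbing and pays $1$ in each of the last $\tau$ steps. Unspecified transitions lead to lose, and unspecified rewards are zero.

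**Lanes.** At the root, action $1$ pays $2\epsilon$ and leads to lose. All other root actions lead to lane $1$. Before depth $\tau$, action $1$ moves lane $i$ to lane $\min\{2i-1,n\}$, and the other actions move it to lane $\min\{2i,n\}$. Thus every lane is reachable at depth $\tau$.

From then on actions preserve the lane, with one exception. At depth $\tau+jh$, for $0\le j<J$, action $1$ in lane $i$ enters *lock* $(i,j)$. This lock occupies the $i$th pair of lock blocks for the next $h$ depths.

**Locks.** A lock state has a *channel* in $\{1,\dots,M\}$ and a *key* in $\mathcal A$, independent and uniform within its block. Define laws $D_0,\dots,D_M$, all with uniform channel and key. Under $D_x$ the sign is $+$ exactly when the channel equals $x$. In particular, under $D_0$ it is always $-$.

If a state has sign $+$ and channel $x$, playing its key leads to $D_x$ at the next depth of the lock. Every other pair of a lock state and an action leads to $D_0$. At the last depth of the lock, these two outcomes are replaced by win and lose, respectively.

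In the null MDP, every lock is entered through $D_0$. In the MDP indexed by $\theta=(i,j,x)$, lock $(i,j)$ is instead entered through $D_x$. The root actions other than $1$ have value $0$ in the null MDP, and value $\tau M^{-h}\ge4\epsilon$ in MDP $\theta$. The two sets of $\epsilon$-optimal actions are therefore disjoint.

**Coupling.** Choose $\theta$ uniformly among its $nJM$ values. Run the planner on both MDPs with the same seed, proposal draws, labels, channels and keys. The transcripts must differ with probability at least $0.32$.

Call a chain of simulator draws *matching* if it starts by entering lock $(i,j)$, all its states have channel $x$, and each state before its last is left by playing its key. Define two events in the null run:

- $E_1$: some shared state lies in channel $x$ of lock $(i,j)$.
- $E_2$: the last state of a matching chain of length $h$ is queried with its key.

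Until $E_2$ occurs, the only states that differ between the runs are those on matching chains, and only their signs differ. The laws $D_0$ and $D_x$ agree outside channel $x$. Hence all answers agree unless $E_1$ or $E_2$ occurs.

The null run is independent of $\theta$, and each shared state triggers $E_1$ for at most one value of $\theta$. Thus
$$\mathbb P(E_1)\le\frac{\bar CT}{nJM}\le\frac{112\,h\bar C}{dM}\le0.14.$$

In the null run, every lock state descended from an entry has sign $-$. Its channel and key affect nothing unless it is shared. Condition on the transcript and on the blocks of all drawn states. The channels and keys of the unshared states of this kind are still independent and uniform.

Each query ends at most one chain of length $h$ from an entry. Outside $E_1$, a matching chain is entirely unshared. Therefore $\mathbb P(E_2\setminus E_1)\le N(KM)^{-h}$. We conclude that $0.32\le0.14+N(KM)^{-h}$, which gives $N\ge(KM)^h/6$. ∎

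### A.4 Proof of Theorem 3

The hypotheses imply that $M$ is large and $2\le\ell\le\sqrt M$. Let $\Gamma$ be the standard Gaussian law on $\mathbb R^M$. We use the tail bounds $\mathbb P(|Z|>x)\le e^{-x^2/2}$ for a standard normal $Z$, and $\Gamma(|g|>2\sqrt M)\le e^{-M/2}$.

Fix a unit vector $w$, and let $\Gamma_-$ be $\Gamma$ conditioned on $\langle g,w\rangle<0$. Define
$$\kappa=4\ell\sqrt M,\qquad\psi(x)=\tfrac12\,\mathrm{clip}_{[-1,1]}(x/\kappa),\qquad\varrho(u,g)=1+\psi(\langle u,g\rangle)\in[\tfrac12,\tfrac32].$$
Since $\psi$ is odd, $\varrho(u,\cdot)$ is a probability density with respect to $\Gamma$.

**The instance.** Under the proposal, a state at depth $1,\dots,h$ is *active* with probability $2/d$ and has an independent *vector* $g\sim\Gamma$. At depths below $h$ it also has a uniform *key* in $\mathcal A$, and one *direction* per action. The key's direction is $g$. The other directions are i.i.d. from $\Gamma_-$.

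An action with direction $u$ has ratio $\frac d2\varrho(u,g')$ at an active successor with vector $g'$. It has ratio $0$ at inactive successors. At the root, action $1$ has an unknown direction $u_0$, and all other actions have direction $0$.

A state at depth $h$ is *winning* if $\langle g,w\rangle>0$. Later depths have a winning half and a losing half, and transitions are uniform on the half with the current status. Winning states pay $1$ per step, and all other rewards are zero. Assumption 1 holds.

The optimal value of an action with direction $u$ at depth $h-j$ has the form $f_j+\phi_j(u)$, where $\phi_j(0)=0$. Let
$$\mathcal G=\{u:\langle u,w\rangle\ge1/30,\ |u|\le2\sqrt M\}.$$

**Lemma 1 (Signal).** *The function $\phi_h$ is odd, and $\phi_h>\epsilon$ on $\mathcal G$.*

*Proof.* Let $F_j(g)$ be the mean optimal value of a state with vector $g$ at depth $h-j$. Then
$$F_0(g)=(T-h)\mathbf 1\{\langle g,w\rangle>0\},\qquad f_j=\mathbb E_\Gamma F_{j-1},\qquad\phi_j(u)=\mathbb E_\Gamma[\psi(\langle u,g\rangle)F_{j-1}(g)].$$
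Thus $\phi_j$ is odd. By induction, $F_j$ and $\phi_j$ are invariant under orthogonal maps fixing $w$. Writing $\bar g$ for the reflection of $g$ in $w^\perp$, we get $\phi_j(\bar u)=-\phi_j(u)$.

Put $\Delta_j(g)=F_j(g)-F_j(\bar g)$. Write $\phi_j(u)=\frac12(\phi_j(u)-\phi_j(\bar u))$ and pair $g$ with $\bar g$ to obtain
$$\phi_j(u)=\tfrac12\,\mathbb E_\Gamma\Big[\mathbf 1\{\langle g,w\rangle>0\}\big(\psi(\langle u,g\rangle)-\psi(\langle u,\bar g\rangle)\big)\Delta_{j-1}(g)\Big].\tag{6}$$

Let $\beta=1/(4500\kappa)$. Suppose that $\Delta_{j-1}\ge0$ on $\{\langle g,w\rangle>0\}$ and $\Delta_{j-1}\ge(T-h)\beta^{j-1}$ on $\mathcal G$. This holds for $j=1$. Since $\psi$ is nondecreasing, (6) shows that $\phi_j(u)\ge0$ when $\langle u,w\rangle\ge0$. By oddness, $\phi_j\le0$ on the opposite half-space.

Fix $u\in\mathcal G$. With probability at least $0.48-e^{-M/2}-2e^{-2\ell^2}\ge0.4$, we have $g\in\mathcal G$ and neither argument of $\psi$ in (6) is clipped. The difference of the $\psi$ terms is then $\langle u,w\rangle\langle g,w\rangle/\kappa\ge1/(900\kappa)$. Hence $\phi_j\ge(T-h)\beta^j$ on $\mathcal G$.

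For $j<h$, all non-key directions have $\phi_j\le0$. So if $\langle g,w\rangle>0$, then $F_j(g)=f_j+\phi_j(g)$ and $F_j(\bar g)\le f_j$. This gives $\Delta_j(g)\ge\phi_j(g)$ and closes the induction. Finally, $(T/2)(18000\,\ell\sqrt M)^{-h}>\epsilon$ for large $c$. ∎

**An experiment with one hidden coordinate.** Fix a unit vector $e$ such that
$$w=\alpha e+w',\qquad\alpha>0,\qquad w'\perp e,\qquad|w'|\le1/(2\ell).$$
Then $\alpha>1/2$. Write each vector as $(v,\zeta)$, with *visible part* $v\in e^\perp$ and *hidden coordinate* $\zeta$ along $e$. Call it *tame* if $|v|\le2\sqrt M$ and $|\zeta|\le\ell$.

In the height-$j$ experiment with direction $u$, a strategy may draw successors, called *children*, of an action with direction $u$ at depth $h-j$. If $j=1$, it sees each child's whole vector. If $j>1$, it sees the visible parts of the child's $K$ directions, and may run the height-$(j-1)$ experiment on each of them. Strategies may be randomized and may interleave these experiments freely, using a bounded total number of draws. Let $P_u$ be the law of the transcript.

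**Lemma 2 (Information per draw).** *Let $1\le j\le h$ and $\mu_j=K^{1-j}(8\ell^2/M)^j$. For tame $u,u'$ with the same visible part, every strategy satisfies*
$$\mathrm{KL}(P_u\|P_{u'})\le\mu_j\,\mathbb E_u[\text{total number of draws}].$$

*Proof.* We first reduce to one child. Children are independent, and the strategy's choices cancel from the likelihood ratio. That ratio is therefore a product over children. Each factor is a strategy-independent function of the queries and answers concerning one child and its descendants.

Condition on the history just before the $i$th child is drawn. Continuing the strategy, while simulating all other children under $u$, defines a strategy for that child alone. Its KL divergence is the conditional $P_u$-mean of the logarithm of the $i$th factor. Summing over $i$, it suffices to prove
$$\mathrm{KL}(P_u\|P_{u'})\le\mu_j(1+\mathbb E_un)\tag{7}$$
for strategies that draw exactly one child and then make $n$ draws below it.

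We use induction on $j$ and the bound $\mathrm{KL}\le\chi^2$. Write $g=(v,\zeta)$ for the child's vector, and abbreviate $\varrho=\varrho(u,g)$ and $\varrho'=\varrho(u',g)$. For $j=1$, we have $|\varrho-\varrho'|\le\ell|\zeta|/\kappa$, so $\chi^2\le2\ell^2/\kappa^2\le\mu_1$.

Let $j>1$, and let $v_u$ be the visible part of $u$. Call $v$ *good* if
$$|v|\le2\sqrt M,\qquad|\langle v_u,v\rangle|\le2\ell\sqrt M,\qquad|\langle v,w'\rangle|\le1/2.$$
Call $g$ good if, in addition, $|\zeta|\le\ell$. The remaining vectors have $\Gamma$-measure at most $4e^{-\ell^2/2}=4(KM)^{-h}$.

After the strategy finishes, append the child's key $a$, $v$ and $|\zeta|$ to the transcript. If $g$ is not good, append $g$ too. This can only increase the divergence. Since $(\varrho-\varrho')^2/\varrho'\le2$, vectors that are not good contribute at most $8(KM)^{-h}\le\mu_j$ to $\chi^2$.

*Two-point comparison.* Fix $a$, a good $v$, and $0<\zeta\le\ell$. Let $S_z$ be the transcript law given key $a$ and vector $(v,z)$. No clipping occurs at $(v,\pm\zeta)$, because $2\ell\sqrt M+\ell^2\le\kappa$. Hence $\varrho-\varrho'$ takes opposite values $\pm\delta$ at these two points, with
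$$\delta^2\le\ell^4/\kappa^2=\ell^2/(16M).$$
With $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the pair contributes at most
$$\int\frac{\delta^2(dS_\zeta-dS_{-\zeta})^2}{\frac12(dS_\zeta+dS_{-\zeta})}\le4\delta^2d_H^2(S_\zeta,S_{-\zeta}).\tag{8}$$

Let $n_a$ count the draws below action $a$, so that $n=\sum_an_a$. The other actions' directions and subtrees can be simulated without knowing $g$. The induction hypothesis therefore applies to action $a$. Using $d_H^2\le\mathrm{KL}$ and the triangle inequality, we obtain, for every $z\in[-2,-1]$,
$$d_H^2(S_\zeta,S_{-\zeta})\le2\,\mathrm{KL}(S_z\|S_\zeta)+2\,\mathrm{KL}(S_z\|S_{-\zeta})\le4\mu_{j-1}\,\mathbb E[n_a\mid a,(v,z)].\tag{9}$$

*Averaging over the key.* Let $\mathbb E_-$ denote expectation when all $K$ directions of the child are i.i.d. from $\Gamma_-$. This law does not depend on the key. For good $v$ and $z\in[-2,-1]$, we have $\langle(v,z),w\rangle<0$. The interval $[-2,-1]$ has Gaussian mass above $1/8$. Integrating over Gaussian $v$ gives
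$$\int_{v\text{ good}}\inf_{z\in[-2,-1]}\mathbb E[n_a\mid a,(v,z)]\le8\int_{\langle g,w\rangle<0}\mathbb E[n_a\mid a,g]\,\Gamma(dg)=4\,\mathbb E_-n_a.\tag{10}$$
Since $\varrho\ge1/2$, restricting to the same half-space also gives $\mathbb E_un\ge\frac14\mathbb E_-n$.

Each key has probability $1/K$, and $(0,\ell]$ has Gaussian mass at most $1/2$. By (8)–(10), the good vectors contribute at most
$$\frac1K\cdot\frac12\cdot\frac{\ell^2}{4M}\cdot4\mu_{j-1}\cdot4\sum_a\mathbb E_-n_a\le\frac{8\ell^2}{KM}\,\mu_{j-1}\,\mathbb E_un=\mu_j\,\mathbb E_un.$$
This proves (7). ∎

**Reduction from planning.** Draw all $C$ designated states of every layer in advance, and draw $u_0\sim\Gamma$ independently. Let $E$ be the span of the vectors of the active designated states at depths $1,\dots,h$. Let $w'$ be the projection of $w$ onto $E$. By rotation invariance,
$$\mathbb E|w'|^2=\frac{\mathbb E\dim E}M\le\frac{2hC}{dM}\le\frac2{c\,\ell^2}.$$
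For large $c$, we thus have $|w'|\le1/(1000\ell)$ with probability at least $0.99$. On this event, take $e=(w-w')/|w-w'|$, which is orthogonal to $E$. Write $u_0=(v_0,\zeta_0)$ and put $u_0'=(v_0,-\zeta_0)$. Off the event, put $u_0'=u_0$. Given the layers, $u_0'$ also has law $\Gamma$.

Given the types of the designated states and $v_0$, the planner can be simulated in the height-$h$ experiment with at most $N$ draws:

- A ratio query before depth $h$ uses a direction only through its inner product with a vector in $E\subseteq e^\perp$. The visible part determines the answer.
- Rewards before depth $h$ are zero. Later answers are determined by the revealed vectors at depth $h$ and the designated types.
- States that do not descend from root action $1$ can be simulated without $u_0$.

With probability at least $0.9$, the bound on $|w'|$ holds together with
$$1/20\le|\zeta_0|\le\ell,\qquad|u_0|\le2\sqrt M,\qquad|\langle v_0,w'\rangle|\le1/100.$$
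Then $u_0$ and $u_0'$ are tame, one lies in $\mathcal G$, and the other lies in $-\mathcal G$. By Lemma 1, their sets of $\epsilon$-optimal root actions are disjoint.

Suppose that $N\mu_h\le1/50$. By Lemma 2 and Pinsker's inequality, the two conditional transcript laws are within $0.1$ in total variation. Their error probabilities therefore sum to at least $0.9$. Averaging over $u_0$ and the layers, the planner errs with probability at least $0.9\cdot0.9/2>0.34$. This contradicts Appendix A.2, so $N>1/(50\mu_h)$. ∎

### A.5 Proofs of Corollaries 4.1 and 4.2

**Corollary 4.1.** For part 1, take $b=1$ and $k=\lceil\log_4(K\nu)\rceil$ in Theorem 1. Then $C=O(dK\nu^2)$ and $cK\nu k^3\le2^{O(k)}$. The last factor of the query bound is thus $2^{O(L+k)}$, which is polynomial.

For part 2, take $b=1$ and a constant $k$ with $cK\nu k^3\le2^{\eta k}$. That factor is then $O(2^{\eta L})$. For a prescribed average width $\bar C$, take $k=1$ and $b=\lceil C/\bar C\rceil$, so that $H=O(L)$.

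Part 3 is Theorem 2 with $M=1$ and $h$ equal to the displayed exponent. The condition $1\le T/(32\epsilon)$ holds because $T\ge16$. The case $h=0$ is trivial. ∎

**Corollary 4.2.** Put $x=C/d$, so that $\ln\Lambda=o(\ln x)$ and $\ln x=o(\Lambda)$.

For the upper bound, take $b=1$ and the largest $k$ with $d\lceil c_0\nu4^k\rceil\le C$. Since $\nu=O(\Lambda)$, we have $k\ln4=(1+o(1))\ln x$. Also $L\ln2=(1+o(1))\Lambda$, so $H=(2+o(1))\Lambda/\ln x$. Theorem 1 gives
$$\ln N^*\le(2+o(1))\Lambda+H(\ln K+O(\ln\Lambda))=(2+o(1))\Lambda\Big(1+\frac{\ln K}{\ln x}\Big).$$

For the lower bound, take $M=\lceil x\Lambda^3\rceil$ and $h=\lfloor2\Lambda/\ln(M\Lambda^2)\rfloor$. Then $h\to\infty$, $h=o(\Lambda)$ and $\ell^2=o(\Lambda^2)$, so the hypotheses of Theorem 3 eventually hold. It gives $\ln N^*\ge(1-o(1))\,h\ln(Kx)$. Since $h=(2+o(1))\Lambda/\ln x$, this matches the upper bound.

For arbitrary planners, take $M=\lceil x\Lambda\rceil$ and $h=\lfloor\Lambda/\ln M\rfloor=o(\Lambda)$. The hypotheses of Theorem 2 eventually hold, and it gives $\ln N\ge(1-o(1))\Lambda(1+\ln K/\ln x)$. ∎
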